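# OPTIMAL SPARSE APPROXIMATION OVER QUASI-INCOHERENT DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how well an efficient algorithm can approximate a signal with $m$ atoms from a dictionary whose Babel function satisfies $\mu_1(m)\le\delta$. For $\delta\le\frac13$, we give a polynomial-time algorithm whose squared error is at most $(1-\delta)^{-1}+\varepsilon$ times the optimum, and we show that the Small-Set Expansion Hypothesis excludes every constant below $(1-\delta)^{-1}$. The algorithm has an explicit constant for all $\delta<\frac12$. A variant attains $(1-\delta)^{-1}+\varepsilon$ for all $\delta<1$. It takes polynomial time when there are $O(m)$ atoms and quasi-polynomial time in general. For $\delta>1$, achieving any finite factor is NP-hard.

## 1. INTRODUCTION

In sparse approximation, a signal must be described with a small budget of elementary waveforms drawn from a large supply. When the waveforms are only weakly correlated, efficient algorithms come within a bounded factor of the best description. This paper asks what the smallest such factor is.

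A *dictionary* is a list of unit vectors $\varphi_1,\dots,\varphi_N\in\mathbb R^d$, called *atoms*. We do not require them to span $\mathbb R^d$. They form the columns of a matrix $\Phi$, with Gram matrix $G=\Phi^*\Phi$. Given a signal $x$ and an integer $1\le m<N$, let $a_{\rm opt}$ be a linear combination of at most $m$ atoms that is closest to $x$. An algorithm has *ratio* $R$ if it always returns a combination $a_m$ of at most $m$ atoms with
$$\|x-a_m\|_2^2\le R\,\|x-a_{\rm opt}\|_2^2 .$$

For orthonormal atoms, keeping the largest coefficients gives ratio one. For arbitrary atoms, even deciding whether $x=a_{\rm opt}$ is NP-hard [1]. Two parameters measure the ground between these extremes. The *coherence* $\mu$ is the largest off-diagonal entry of $|G|$. The *Babel function* $\mu_1(m)$ is the largest sum of $m$ off-diagonal entries in one row of $|G|$. Always $\mu_1(m)\le\mu m$. A small Babel function is much the weaker requirement, because it lets each atom have a few strongly correlated neighbors.

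Gilbert, Muthukrishnan and Strauss [2] bounded the ratio in terms of $\mu$, and Tropp [3] did so in terms of $\mu_1$. Together [4], they obtained ratio
$$1+\frac{2m\delta}{(1-2\delta)^2}\qquad\text{when }\mu_1(m)\le\delta<\tfrac12. \tag{1}$$
Later work removed the growth in $m$. Orthogonal Matching Pursuit comes within a constant factor if it may use $2m$ atoms and $\mu m\le\frac1{20}$ [5]. Under a restricted isometry condition, its output can be pruned to $m$ atoms at a constant loss [6]. Stability theorems for $\ell_1$ minimization [7, 8] also give constant ratios, and the condition in [7] covers all $\delta<\frac12$. A further step of hard thresholding [9] then gives ratio $1+O(\delta/(1-2\delta)^2)$, with a large implied constant (see Section 2.6). This is the best bound we can extract from earlier methods. Submodular analyses such as [10] control the captured energy rather than the error. The hardness results in [11] and [12] concern, respectively, much more coherent dictionaries and the number of extra atoms needed for an additive guarantee.

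The present article identifies the sharp constant, $(1-\delta)^{-1}$, and extends the admissible range from $\delta<\frac12$ to $\delta<1$. Several of its tools are borrowed. The relaxation is of the perspective type used in [13, 14]. We round it by the pipage method [15], which Yi and Li [16] have applied to sparse ridge regression. We control small inner products by exhaustive sampling [17] in the form of Maurey's argument [18, 19]. One step adapts the second phase of [4], and the main lower bound uses Gram matrices like those in [12].

## 2. ALGORITHM AND ANALYSIS

### 2.1. Overall results

Atoms and signals have rational coordinates, and $n$ is the bit length of the input. The parameters $\delta>0$ and $\varepsilon\in(0,1]$ are fixed rationals, on which the exponents in running times may depend. All algorithms are deterministic. For $\delta\le\frac13$ the answer is complete.

**Theorem 1** *Let $\delta\le\frac13$. For dictionaries with $\mu_1(m)\le\delta$, a polynomial-time algorithm returns an $m$-term approximation with*
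$$\|x-a_m\|_2\le\sqrt{\frac1{1-\delta}+\varepsilon}\;\|x-a_{\rm opt}\|_2 .$$
*Under the Small-Set Expansion Hypothesis, achieving any constant ratio below $(1-\delta)^{-1}$ is NP-hard.*

At $\delta=\frac13$, for example, the error factor $\sqrt{1+6m}$ of [4] becomes $\sqrt{3/2+\varepsilon}$. Theorem 1 is a special case of Theorems 2 and 4 below.

**Theorem 2** *Let $\delta<\frac12$. For dictionaries with $\mu_1(m)\le\delta$, a polynomial-time algorithm has ratio $R(\delta)+\varepsilon$, where*
$$R(\delta)=\max\left\{\frac1{1-\delta},\ \frac{1-\delta}{(1+\delta)(1-2\delta)}\right\}.$$

The first term is the maximum exactly when $\delta\le\frac13$. The number $R(\delta)$ is smaller than (1) for every $m\ge1$. With more time, both the second term and the restriction $\delta<\frac12$ disappear.

**Theorem 3** *Let $\delta<1$. For dictionaries with $\mu_1(m)\le\delta$, an algorithm with running time $n^{O(\log(2N/m))}$ has ratio $(1-\delta)^{-1}+\varepsilon$.*

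**Theorem 4** *Consider dictionaries with $\mu_1(m)\le\delta$.*

*(a) Let $\delta<1$. Under the Small-Set Expansion Hypothesis, achieving any constant ratio below $(1-\delta)^{-1}$ is NP-hard, even when $N\le2m$.*

*(b) Without that hypothesis, there is an absolute constant $c>0$ such that achieving ratio $1+c\delta$ is NP-hard for every $\delta<1$.*

*(c) For every $\delta>1$, achieving any finite ratio is NP-hard.*

Under the hypothesis, then, $(1-\delta)^{-1}$ is also the exact polynomial-time threshold for every $\delta<1$ when $N=O(m)$. We do not determine the polynomial-time threshold when $\frac13<\delta<1$ and $N/m$ is unbounded. By Theorem 3, no constant ratio above $(1-\delta)^{-1}$ is NP-hard there unless NP has quasi-polynomial algorithms.

### 2.2. Structural lemmas

Through Section 2.4 we assume $\mu_1(m)\le\delta<1$ and write
$$\kappa=1-\delta,\qquad f(u)=\|x-\Phi u\|^2 .$$
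Unmarked norms are Euclidean or spectral. The vector $u_H$ agrees with $u$ on $H$ and vanishes elsewhere. The vector $[u]_m$ keeps the $m$ entries of $u$ that are largest in magnitude. It is a nearest $m$-sparse vector to $u$, so $\|[u]_m-b\|\le2\|u-b\|$ for every $m$-sparse $b$.

By averaging, any $k$ off-diagonal entries in a row of $|G|$ sum to at most $\delta\max\{1,k/m\}$. As in [4], Geršgorin's theorem gives
$$\big|\,\|\Phi u\|^2-\|u\|^2\big|\le\delta\max\{1,k/m\}\,\|u\|^2\qquad\text{for $k$-sparse }u. \tag{2}$$

Given $\eta\in(0,\frac12]$, split the Gram matrix as
$$G=I+A+D,$$
where $A$ holds the off-diagonal entries of magnitude greater than $1/(\eta m)$ and $D$ holds the other off-diagonal entries.

**Lemma 5 (Splitting)** *We have $\|A\|\le\delta$. If $y$ is $m$-sparse and $h$ vanishes on the support of $y$, then*
$$\|\Phi(h+y)\|^2\ge(\kappa-\eta)(\|h\|^2+\|y\|^2)+h^*Dh+2h^*Dy .$$

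*Proof.* A row of $A$ cannot have $m$ nonzero entries, since their magnitudes would sum to more than one. Its absolute sum is therefore at most $\delta$. Hence $\|A\|\le\delta$, and each row has at most $\eta m$ nonzero entries.

Let $D'$ keep the entries of $D$ whose row and column both lie in the support of $y$. Each row of the symmetric matrix $A+D'$ contains at most $(1+\eta)m$ off-diagonal entries of $G$, so $\|A+D'\|\le\delta+\eta$. Finally,
$$\|\Phi(h+y)\|^2=(h+y)^*(I+A+D')(h+y)+h^*Dh+2h^*Dy.\qquad\square$$

The matrix $D$ may have a large norm. The next lemma provides convex sets within which it has almost no effect.

**Lemma 6 (Cells)** *Let $H$ be a set of at least $m$ indices, let $z$ be an $m$-sparse vector supported in $H$, and let $\rho>0$. For fixed $\eta$, one can list $N^{O(\log(2|H|/m))}$ convex sets, called cells, of vectors supported in $H$ and within distance $2\rho$ of $z$, with these properties.*

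*(i) If $h$ is the difference of two points of one cell, then $|h^*Dh|\le\eta^2\rho^2$.*

*(ii) If $b$ is $m$-sparse and $\|b-z\|\le\rho$, then some cell contains $b_H$ and satisfies $|h^*D(b-b_H)|\le\eta^2\rho^2$ for all its differences $h$. We call this cell correct for $b$.*

*Proof.* Put $\ell=2\lceil\sqrt m\,\rceil\rho\le4\sqrt m\rho$, $\zeta=\eta^2/48$ and $\alpha=\zeta\eta/9$. Let $|w|_H$ be the largest Euclidean norm of $m$ entries of $w_H$. Choose $t=O(\log(2|H|/m))$ so that $2|H|e^{-t\alpha^2/2}\le\alpha^2m$. Let $\mathcal N$ consist of all averages of $t$ vectors from $\{0,\pm\ell e_1,\dots,\pm\ell e_N\}$, with repetition allowed.

We claim that whenever $\|y\|_1\le\ell$, some $\tilde y\in\mathcal N$ satisfies
$$|D(y-\tilde y)|_H\le\zeta\rho. \tag{3}$$
Draw $\ell\operatorname{sgn}(y_i)e_i$ with probability $|y_i|/\ell$, and draw zero with the remaining probability. Let $\tilde y$ be the average of $t$ independent draws, and put $M=\ell/(\eta m)$. Each entry of $D(y-\tilde y)$ has magnitude at most $2M$. By Hoeffding's inequality, its magnitude exceeds $\alpha M$ with probability at most $2e^{-t\alpha^2/2}$. So for some outcome, at most $\alpha^2m$ entries in $H$ exceed $\alpha M$. For that outcome,
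$$|D(y-\tilde y)|_H^2\le5\alpha^2mM^2\le80\alpha^2\rho^2/\eta^2\le\zeta^2\rho^2 .$$

For $\tilde y_1,\tilde y_2\in\mathcal N$ and an integer $j$ with $|j|\le1+16/(\eta\zeta)$, define a cell to consist of all $z+v$, with $v$ supported in $H$, such that
$$\|v\|\le2\rho,\quad\|v\|_1\le\ell,\quad|D(v-\tilde y_1)|_H\le2\zeta\rho,\quad|v^*D\tilde y_2-j\zeta\rho^2|\le\zeta\rho^2. \tag{4}$$
Let $h$ be a difference of two points of a cell. For any $w$, separating the $m$ largest entries of $w_H$ from the rest gives
$$|\langle h,w\rangle|\le\big(\|h\|+\|h\|_1/\sqrt m\big)|w|_H\le12\rho\,|w|_H. \tag{5}$$
Since $|Dh|_H\le4\zeta\rho$, part (i) follows.

For (ii), put $y_1=b_H-z$ and $y_2=b-b_H$. Each has Euclidean norm at most $\rho$ and $\ell_1$ norm at most $\sqrt{2m}\rho\le\ell/\sqrt2$. Choose $\tilde y_1,\tilde y_2$ by (3). Let $j$ be the integer nearest to $y_1^*D\tilde y_2/(\zeta\rho^2)$. It lies in the permitted range because $|y_1^*D\tilde y_2|\le\ell^2/(\eta m)\le16\rho^2/\eta$. Then $v=y_1$ satisfies each inequality in (4), with at least a quarter of the right side to spare. By (3), (4) and (5), $|h^*Dy_2|\le2\zeta\rho^2+12\zeta\rho^2\le\eta^2\rho^2$. $\square$

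We will select atoms fractionally. For $p\in[0,1]^N$ and a vector $u$ that vanishes wherever $p$ does, define
$$V(u,p)=\sum_{i:\,p_i>0}u_i^2\Big(\frac1{p_i}-1\Big).$$

**Lemma 7 (Rounding)** *Let $1\le K\le m$ be an integer, and suppose $\sum_ip_i\le m-K$. In polynomial time one can find an $m$-sparse $w$ with*
$$f(w)\le f(u)+(1+1/K)\,V(u,p).$$

*Proof.* Put $v_i=u_i/p_i$, with $v_i=0$ when $p_i=0$. For $q\in[0,1]^N$, let
$$\Psi(q)=\Big\|x-\sum_iq_iv_i\varphi_i\Big\|^2+(1+1/K)\sum_iv_i^2q_i(1-q_i).$$
Start at $q=p$, where $\Psi$ equals the claimed bound. Suppose more than $K$ entries of $q$ lie in $(0,1)$. Since $\mu_1(K)<1$, two of their indices $i\ne j$ satisfy $|G_{ij}|\le1/K$. In the direction $e_i-e_j$, the quadratic coefficient of $\Psi$ is
$$-2v_iv_jG_{ij}-(v_i^2+v_j^2)/K\le0 .$$
So we can move along this line, without increasing $\Psi$, until one more entry becomes $0$ or $1$. The sum of the entries does not change.

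After at most $N$ moves, $q$ has at most $K$ fractional entries and at most $m-K$ ones. Take $w_i=q_iv_i$, so that $f(w)\le\Psi(q)$. $\square$

### 2.3. Analysis of the first phase

The algorithm has two phases. The first locates the optimal coefficients to within a constant multiple of the optimal error. The second solves and rounds relaxations near that location. Every guess is tried, the signal is projected onto the atoms of each resulting candidate, and the best projection is returned. It therefore suffices to analyze one successful sequence of guesses.

Write $a_{\rm opt}=\Phi b^\star$ with $b^\star$ $m$-sparse, and put $\sigma=\|x-a_{\rm opt}\|$. By Cramer's rule there is a computable $\sigma_0=2^{-n^{O(1)}}$ such that the distance from $x$ to the span of any set of atoms is either zero or greater than $\sigma_0$. Put $\bar\sigma=\max\{\sigma,\sigma_0\}$. To achieve ratio $R+\varepsilon$, it is enough to find an $m$-sparse $w$ with
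$$f(w)\le R\sigma^2+\varepsilon\bar\sigma^2. \tag{6}$$
Indeed, $\bar\sigma=\sigma$ when $\sigma>0$, and (6) makes the final projection exact when $\sigma=0$. By trying polynomially many powers of two, we may assume that we know a number $s\in[\bar\sigma,2\bar\sigma]$.

**Theorem 8** *For a constant $C=C(\delta)\ge1$, one can list $m$-sparse vectors, one of which is within distance $Cs$ of $b^\star$. This takes polynomial time if $\delta<\frac12$, and time $n^{O(\log(2N/m))}$ for any $\delta<1$.*

*Proof for $\delta<\frac12$.* This is the usual stability argument for $\ell_1$ minimization; compare [7]. Minimize $\|u\|_1$ to within $s$, subject to $\|x-\Phi u\|\le2s$. Put $h=u-b^\star$, so that $\|\Phi h\|\le3s$. Let $T$ index the $m$ largest entries of $h$. From $\|u\|_1\le\|b^\star\|_1+s$ we get $\|h_{T^c}\|_1\le\|h_T\|_1+s$.

With $\alpha=(\|h_T\|+s)/\sqrt m$, we have $\|h_{T^c}\|_\infty\le\alpha$ and $\|h_{T^c}\|_1\le m\alpha$. Hence $\|h_{T^c}\|\le\|h_T\|+s$, and $|(Gh_{T^c})_i|\le\delta\alpha$ for $i\in T$. By (2),
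$$4s\|h_T\|\ge\langle\Phi h,\Phi h_T\rangle\ge(1-\delta)\|h_T\|^2-\delta\|h_T\|(\|h_T\|+s).$$
Thus $\|h_T\|\le5s/(1-2\delta)$, and $\|[u]_m-b^\star\|\le2\|h\|\le22s/(1-2\delta)$.

*Proof for $\delta<1$.* Here a small residual no longer implies that the coefficients are close to $b^\star$. We show that this implication can fail at only a bounded number of scales.

Set $\eta=\kappa^2/100$ for this proof. We build a tree of pairs $(z,\rho)$, where $z$ is $m$-sparse and $\rho$ is a power of two. A node is *good* if $\|z-b^\star\|\le\rho$. The root is $(0,\rho_0)$ with $\|x\|/\kappa\le\rho_0\le2^{n^{O(1)}}$. It is good by (2), since $\|\Phi b^\star\|\le\|x\|$. Nodes with $\rho<s/\eta$ are leaves, so the depth is polynomial.

At any other node, apply Lemma 6 with $H=\{1,\dots,N\}$. In each cell, minimize $\|x-\Phi u\|$ to within $s$ and create the child $([u]_m,\rho/2)$. Call a child with the smallest residual the *greedy* child.

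Suppose the parent is good. Then the vector of every child is within $6\rho$ of $b^\star$. In the cell that is correct for $b^\star$, we have $\|\Phi(u-b^\star)\|\le3s\le3\eta\rho$. Since $\|A\|\le\delta$, Lemma 6(i) gives
$$\kappa\|u-b^\star\|^2\le10\eta^2\rho^2 .$$
The resulting child is within $7\eta\rho/\sqrt\kappa<\rho/2$ of $b^\star$, so it is good. By (2), its residual has norm at most $14\eta\rho/\sqrt\kappa$. If $z'$ is the vector of the greedy child and $h=z'-b^\star$, it follows that
$$\|\Phi h\|\le15\eta\rho/\sqrt\kappa<\kappa\rho/4. \tag{7}$$

Put $\theta=\kappa/8$. Call $\rho$ *crowded* if more than $\theta m$ entries of $b^\star$ have magnitude in the interval
$$\Big[\frac{\theta\rho}{2\sqrt m},\ \frac{6\rho}{\theta\sqrt m}\Big].$$
Each nonzero entry is counted for at most $1+\log_2(12/\theta^2)$ powers of two. So at most $B=\theta^{-1}(1+\log_2(12/\theta^2))$ of them are crowded.

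If $\rho$ is not crowded, the greedy child is good. Suppose otherwise, so that $\rho/2<\|h\|\le6\rho$. Off the support of $z'$ we have $h=-b^\star$. Let $h'$ keep the entries of $h$ off that support whose magnitudes lie below the interval. Then $\|h'\|\le\theta\rho/2$. At most $\theta^2m$ entries of $h$ have magnitudes above the interval, so $h-h'$ has at most $(1+2\theta)m$ nonzero entries. Since $1-\delta(1+2\theta)\ge3\kappa/4$, inequality (2) gives
$$\|\Phi h\|\ge\Big(\sqrt{3\kappa/4}\,(1-\theta)-\sqrt2\,\theta\Big)\frac\rho2\ge\frac{\kappa\rho}4 ,$$
which contradicts (7).

Some good leaf is therefore reached by a path with at most $B$ non-greedy moves. The algorithm explores exactly the paths with at most $B$ such moves. Since $B$ is constant, this takes time $n^{O(\log(2N/m))}$. Take $C=1/\eta$. $\square$

### 2.4. Analysis of the second phase

Put $\rho=Cs$, and fix an $m$-sparse $z$ with $\|z-b^\star\|\le\rho$. Let $K\ge2$ be an integer, to be chosen in terms of $\delta$ and $\varepsilon$, and now set $\eta=1/K$. The constant $C$ does not depend on $K$. Constants in the error terms $O(\eta\rho^2)$ below depend only on $\delta$.

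We first make room for the atoms that rounding consumes. Let $Z$ and $S$ be sets of size $m$ containing the supports of $z$ and $b^\star$. The algorithm tries every set obtained from $Z$ by at most $2K^2$ exchanges. If $|S\setminus Z|\le2K^2$, this finds an optimum. So assume $|S\setminus Z|>2K^2$.

Form $b$ by deleting the $K+1$ smallest entries of $b^\star$ in $S\setminus Z$. Their squared norm is at most $(K+1)\rho^2/(2K^2)\le\eta\rho^2$. The optimal residual is orthogonal to the atoms in $S$, so (2) gives
$$|\operatorname{supp}b|\le m-K-1,\qquad\|b-z\|\le\rho,\qquad f(b)\le\sigma^2+2\eta\rho^2. \tag{8}$$

Given $H\supseteq Z$, a cell $\mathcal C$ from Lemma 6, and an integer $0\le k\le m-K-1$, our relaxation is
$$\text{minimize }F(u,p)=f(u)+\kappa V(u,p)\quad\text{over }u\in\mathcal C,\ \ p\in[\tfrac1{2N},1]^H,\ \ \sum_ip_i\le k+1. \tag{9}$$
We extend $p$ by zero outside $H$. The *correct guess* takes the cell that is correct for $b$, together with $k=|\operatorname{supp}b_H|$.

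**Lemma 9** *For the correct guess, one can find in polynomial time a feasible point $(u,p)$ of (9) with the following property. Put $r=x-\Phi u$, $g=\Phi^*r$, $y=b-b_H$ and $V=V(u,p)$. Then $\|r\|^2+\kappa V\le9\rho^2$, and*
$$\|r\|^2+\kappa V-2\langle g,y\rangle+\kappa\|y\|^2\le\sigma^2+37\eta\rho^2. \tag{10}$$

*Proof.* Find any $u_0\in\mathcal C$. Up to an affine function of $u$,
$$F(u,p)-(u-u_0)^*D(u-u_0)\quad\text{equals}\quad u^*(\delta I+A)u+\kappa\sum_{i\in H}\frac{u_i^2}{p_i}.$$
This function is jointly convex because $\|A\|\le\delta$. By Lemma 6(i), it differs from $F$ by at most $\eta^2\rho^2$ on the feasible set. Minimizing it to within $\eta^2\rho^2$ gives
$$F(u,p)\le\min F+3\eta^2\rho^2. \tag{11}$$

Let $q_i=1$ on the support of $b_H$ and $q_i=1/(2N)$ elsewhere in $H$. Then $(b_H,q)$ is feasible and $V(b_H,q)=0$. Since $\|y\|\le\rho$ and $f(b)\le2\rho^2$, we have $f(b_H)\le8\rho^2$. The first claim now follows from (11).

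Put $h=b_H-u$. Then $\|h\|\le3\rho$ and $\|\Phi h\|^2\le2\|h\|^2+\eta^2\rho^2\le19\rho^2$. Consider the feasible point $(u',p')=(1-\eta)(u,p)+\eta(b_H,q)$. The convexity of $\sum u_i^2/p_i$ and the identity
$$\|u'\|^2=(1-\eta)\|u\|^2+\eta\|b_H\|^2-\eta(1-\eta)\|h\|^2$$
give $V(u',p')\le(1-\eta)V+\eta\|h\|^2$. By (11),
$$-3\eta^2\rho^2\le F(u',p')-F(u,p)\le-2\eta\langle g,h\rangle+\eta^2\|\Phi h\|^2+\eta\kappa(\|h\|^2-V).$$
Therefore
$$-2\langle g,h\rangle\ge\kappa(V-\|h\|^2)-22\eta\rho^2 .$$
Lemmas 5 and 6 give
$$\|\Phi(h+y)\|^2\ge\kappa(\|h\|^2+\|y\|^2)-13\eta\rho^2 .$$
Substitute both estimates into
$$f(b)=\|r\|^2-2\langle g,h\rangle-2\langle g,y\rangle+\|\Phi(h+y)\|^2 .$$
The terms in $\|h\|^2$ cancel, and (8) yields (10). $\square$

*Proof of Theorem 3.* Take $H=\{1,\dots,N\}$. Solve (9) for every guess and round the solution with Lemma 7, which applies because $k+1\le m-K$. For the correct guess, (10) holds with $y=0$. The rounded vector $w$ then satisfies
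$$f(w)\le\|r\|^2+(1+\eta)V\le\kappa^{-1}\big(\|r\|^2+\kappa V\big)+\eta V\le\kappa^{-1}\sigma^2+O(\eta\rho^2).$$
Since $\rho\le2C\bar\sigma$, a large enough constant $K$ gives (6). Lemma 6 and Theorem 8 bound the running time. $\square$

To reach polynomial time we keep $|H|=O(m)$ and treat the remaining atoms greedily.

*Proof of Theorem 2.* If $N\le(K^3+1)m$, the algorithm of Theorem 3 already takes polynomial time. Otherwise start with $H=Z$ and perform $K^2$ rounds. Each round branches over all guesses $(\mathcal C,k)$ and does the following.

1. Compute $(u,p)$, $r$ and $g$ as in Lemma 9.
2. Let $U$ consist of the $Km$ indices outside $H$ with the largest $|g_i|$. Put $\tau=\min_{i\in U}|g_i|$.
3. Choose any $k'=m-K-1-k$ indices in $U$. On them, set the coefficient to $\tau\operatorname{sgn}(g_i)/(1+\delta)$ and set $p_i=1$. Call the result $(\hat u,\hat p)$. Round it with Lemma 7 and record the candidate.
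4. Replace $H$ by $H\cup U$.

Rounding is allowed because $\sum\hat p_i\le m-K$. Since $|H|\le(K^3+1)m$ throughout, each round has polynomially many branches. The number of rounds is constant, so the total time is polynomial.

Follow the branch on which every guess is correct. Its $K^2$ sets $U$ are disjoint and avoid $Z$. By (8), some round has $\|b_U\|\le\rho/K=\eta\rho$. Fix that round and put $\Gamma=k'\tau^2$.

First we bound the candidate $w$ from above. Step 3 leaves $V$ unchanged, and (2) gives $f(\hat u)\le\|r\|^2-2\Gamma/(1+\delta)+\Gamma/(1+\delta)$. Hence
$$f(w)\le\|r\|^2-\frac\Gamma{1+\delta}+V+O(\eta\rho^2). \tag{12}$$

Next we bound the optimum from below. The vector $y=b-b_H$ has at most $k'$ nonzero entries. Each one outside $U$ satisfies $2g_iy_i-\kappa y_i^2\le\tau^2/\kappa$. Those in $U$ contribute at most $2|\langle r,\Phi b_U\rangle|\le9\eta\rho^2$ in total. So (10) gives
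$$\|r\|^2-\frac\Gamma\kappa+\kappa V\le\sigma^2+46\eta\rho^2. \tag{13}$$

Finally, applying (2) to the atoms in $U$ gives $Km\tau^2\le\|g_U\|^2\le(1+K\delta)\|r\|^2$. Thus $\Gamma\le(\delta+\eta)\|r\|^2$, and $\Gamma_0=\min\{\Gamma,\delta\|r\|^2\}$ is within $9\eta\rho^2$ of $\Gamma$. With $R=R(\delta)$, we have
$$\|r\|^2-\frac{\Gamma_0}{1+\delta}\le R\Big(\|r\|^2-\frac{\Gamma_0}{1-\delta}\Big). \tag{14}$$
Both sides are affine in $\Gamma_0$, so it suffices to check the endpoints. At $\Gamma_0=0$ the inequality holds because $R\ge1$. At $\Gamma_0=\delta\|r\|^2$ it holds because $R\ge(1-\delta)/((1+\delta)(1-2\delta))$.

We also have $V\le R\kappa V$, because $R\ge1/\kappa$. Combining this with (12), (13) and (14) gives $f(w)\le R\sigma^2+O(\eta\rho^2)$. A large enough constant $K$ gives (6). $\square$

### 2.5. Lower bounds

We use the Small-Set Expansion Hypothesis of Raghavendra and Steurer [20] in its form for weighted regular graphs [21, 12]. It asserts that for every $\eta\in(0,\frac12)$ there is $\nu\in(0,\eta]$ for which the following task is NP-hard. Given a rational symmetric stochastic $N\times N$ matrix $W$, with $k=\nu N$ an integer, distinguish between two cases.

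- YES: some set $T$ of size $k$ has $\mathbf 1_T^*W\mathbf 1_T\ge(1-\eta)k$.
- NO: every set $T$ of size $k$ has $\mathbf 1_T^*W\mathbf 1_T\le\eta k$.

In parts (a) and (b) we specify a diagonally dominant rational matrix $G$ with unit diagonal. Such a matrix is a nonnegative rational combination of matrices $e_ie_i^*$ and $(e_i\pm e_j)(e_i\pm e_j)^*$. A coefficient $a/a'=aa'/a'^2$ is a short sum of rational squares, by the binary expansion of $aa'$. So a rational $\Phi$ with $\Phi^*\Phi=G$ can be found in polynomial time, as in [12]. In both parts we take
$$x=\Phi\mathbf 1,\qquad m=N-k .$$
Then $\sigma^2$ is the minimum of $h^*Gh$ over vectors $h$ that equal one on some set $T$ of size $k$. The set $T$ indexes omitted atoms, whereas in [12] the small set indexes the selected ones.

*Proof of Theorem 4(a).* We may assume $k\ge2$. If the $k$ largest diagonal entries of $W$ sum to more than $\eta k$, the instance is not a NO instance, and we answer YES. Otherwise replace the diagonal of $W$ by zero. This preserves the NO condition and weakens the YES bound to $(1-2\eta)k$.

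Put $G=I-\delta W$. Then $\mu_1(m)\le\delta$ and $N\le2m$. In the YES case, $h=\mathbf 1_T$ shows that
$$\sigma^2\le(1-\delta+2\eta)k .$$

In the NO case, fix any $T$ of size $k$ and put $w=W\mathbf 1_T$. The entries of $w$ lie in $[0,1]$ and sum to at most $k$. If $U$ indexes the $k$ largest and $Y=T\cup U$, then
$$\|w\|^2\le\sum_{i\in U}w_i\le\mathbf 1_Y^*W\mathbf 1_Y\le6\eta k .$$
The last step holds because a random $k$-element subset of $Y$ contains any given pair with probability at least $k(k-1)/(2k(2k-1))\ge\frac16$. Since $G^{-1}=I+\delta G^{-1}W$ and $\|G^{-1}\|\le(1-\delta)^{-1}$,
$$\mathbf 1_T^*G^{-1}\mathbf 1_T\le\Big(1+\frac{\sqrt{6\eta}}{1-\delta}\Big)k .$$
If $h$ equals one on $T$, the Cauchy–Schwarz inequality gives $k^2\le(h^*Gh)(\mathbf 1_T^*G^{-1}\mathbf 1_T)$. Therefore
$$\sigma^2\ge k\Big/\Big(1+\frac{\sqrt{6\eta}}{1-\delta}\Big).$$
As $\eta\to0$, the quotient of the NO and YES bounds tends to $(1-\delta)^{-1}$. An algorithm with any smaller constant ratio would separate the two cases. $\square$

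*Proof of Theorem 4(b).* There is a rational $\gamma\in(0,1)$ for which the following task is NP-hard [22]. Given a graph of maximum degree three and an integer $k<N$, decide whether its independence number is at least $k$ or at most $(1-\gamma)k$.

Let $W$ be the adjacency matrix, and put $t=\gamma\delta/18$ and $G=I+tW$. Then $\mu_1(m)\le3t\le\delta$ and $G\succeq I/2$. In the first case, $\sigma^2\le k$. In the second, every set $T$ of size $k$ spans at least $\gamma k$ edges. For $h=\mathbf 1_T+y$ with $y$ vanishing on $T$,
$$h^*Gh\ge k+2t\gamma k-6t\sqrt k\,\|y\|+\tfrac12\|y\|^2\ge(1+2t\gamma-18t^2)k\ge(1+\gamma^2\delta/18)k .$$
Take $c=\gamma^2/20$. $\square$

*Proof of Theorem 4(c).* We modify the reduction in [1] from exact cover by three-element sets. Suppose there are $M>k$ triples in a universe of size $3k$. Repeat each coordinate three times, and let $\psi_i$ be one third of the indicator of the $i$th triple. These are unit vectors. The vector $\mathbf 1$ is a combination of $k$ of them exactly when an exact cover exists.

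Choose positive rationals $\alpha,\beta$ with $\alpha^2+\beta^2=1$ and $2M\beta^2\le\delta-1$. For example, take $\beta=2t/(t^2+1)$ with $t$ a large integer. Use the $2M$ atoms $(\pm\alpha e_i,\beta\psi_i)$, the signal $(0,\mathbf 1)$, and $m=2k$. Then $\mu_1(m)\le1+2M\beta^2\le\delta$.

An exact representation must give equal coefficients to the two atoms of each pair. So $\sigma=0$ exactly when an exact cover exists, and any finite ratio would detect this. $\square$

### 2.6. Implementation

The convex programs can be solved by the ellipsoid method [23]. Every program whose solution the analysis needs has an exact separation oracle, and its objective has Lipschitz constant $2^{n^{O(1)}}$. Its feasible set can be confined to a ball of radius $2^{n^{O(1)}}$ about the origin, and it contains a ball of radius $2^{-n^{O(1)}}$ in the space of its variables. For correct cells, this inner ball comes from the margin in (4). The method therefore returns an exactly feasible point of the required accuracy in polynomial time. Its working precision depends only on these bounds, so bit lengths do not grow along the search trees. For an incorrect guess, we stop after the same number of steps and discard the guess if no feasible point has appeared.

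The exponents in the running times are very large, so Theorems 1–3 locate a complexity threshold and do not supply a practical method. The weaker bound quoted in the introduction is far cheaper. For $\delta<\frac12$, take $z$ from the first part of Theorem 8, put $g=\Phi^*(x-\Phi z)$, and define
$$Q(w)=f(z)-2\langle g,w-z\rangle+(1+2\delta)\|w-z\|^2 .$$
By (2), $f(w)\le Q(w)\le f(w)+4\delta\|w-z\|^2$ for every $m$-sparse $w$. The $m$-sparse minimizer of $Q$ is $[z+g/(1+2\delta)]_m$. Comparing it with $b^\star$ bounds its squared error by $\sigma^2+4\delta\,(22s)^2/(1-2\delta)^2$. We do not know whether the optimal constant can be approached at a comparable cost.
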